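# Conflict-free rounding for the 0–1 knapsack problem with group fairness

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper adds pairwise conflicts between items to the Knapsack Problem with Group Fairness, an extension proposed by Malaguti, Paronuzzi and Santini (Optim. Lett., 2025). Its main result is a rounding theorem. Take a fractional packing in which each item, together with the items in conflict with it, has mass at most one. For every $\varepsilon\in(0,1/2]$, a deterministic polynomial-time algorithm finds a conflict-free packing that is no heavier and reproduces a $1-\varepsilon$ fraction of the profit and of every class's resource consumption, up to $O(\log(1/\varepsilon))$ times the largest item. The error does not depend on the number of items, classes or conflicts, and the mass bound cannot be raised. The theorem holds for every matrix whose columns have bounded $\ell_1$ norm, and thus extends the Beck–Fiala theorem to independent sets. When fairness counts items and there is no capacity, a separate existence proof gives every class $J_k$ at least $\lfloor |J_k|/(\Delta+1)\rfloor-1$ items, where $\Delta$ is the maximum conflict degree. Haxell's theorem gives $\lfloor |J_k|/(2\Delta)\rfloor$.

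**Keywords** Knapsack problems · Fairness · Conflict graphs · Discrepancy · Independent transversals

## 1 Introduction

This paper studies how to represent many classes fairly in a knapsack when some pairs of items cannot be packed together. In the Knapsack Problem with Group Fairness (KPGF) [15, 16], each of $n$ items has a profit $p_j$, a weight $w_j$ and a resource consumption $h_j$, all in $\mathbb N$. The items are divided into classes $J_1,\dots,J_\ell$. One seeks a most profitable packing of weight at most $c$ whose consumption in class $k$ lies in $[\underline h_k,\bar h_k]$. The KPGF with Conflicts (KPGFC) also has a graph $G$ on the items, and the packing must be an independent set of $G$.

The motivation comes from participatory budgeting, where items are projects and classes are districts. Two projects may need the same site or the same contractor, possibly across a district border. Malaguti et al. [15] solve the KPGF in pseudopolynomial time and, following Serramia et al. [19], propose conflicts as the next constraint to include. Conflicts remove the feature on which their algorithm rests, namely that classes interact only through the budget. It is no longer clear that a fair fractional plan has any integral counterpart.

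This paper shows that it has one under a simple local condition. Call a fractional packing *locally feasible* if each item in its support, together with that item's neighbours in $G$, has mass at most one. Such a packing can be rounded in deterministic polynomial time, without conflicts and without extra weight. Measured in units of the largest item, the error in the profit and in each class is:

* $O(\log(1/\varepsilon))$, if the target is a $1-\varepsilon$ fraction of the fractional packing;
* $O(\min\{\alpha,\log n\})$, if the target is the whole fractional packing, where $\alpha$ is the size of the largest independent set in a closed neighbourhood.

Section 2 reviews earlier work. Section 3 gives the formulation, determines the hereditary graph families on which the KPGFC remains pseudopolynomial, and states the rounding theorem. Section 4 proves that theorem. Section 5 treats fairness by number of items without a capacity, where a non-algorithmic argument loses fewer than two items per class. Section 6 returns to participatory budgeting, and Sect. 7 lists open questions.

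## 2 Literature review

The KPGF is due to Patel et al. [16], who give approximation schemes when the resource is the weight, the profit or the number of items. Malaguti et al. [15] allow an arbitrary resource and give exact methods. Neither paper treats conflicts algorithmically. The other relevant work concerns packing with conflicts (Sect. 2.1), independent transversals (Sect. 2.2) and rounding (Sect. 2.3).

### 2.1 Packing and allocation with conflicts

Pferschy and Schauer [18] give pseudopolynomial algorithms for the knapsack problem with chordal or bounded-treewidth conflict graphs. Proposition 3.1 shows that these cases become strongly $\mathcal{NP}$-hard once fairness is added. Chiarelli et al. [7] and Hummel and Hetland [12] study fair division with conflicts. In their models only items in the same agent's bundle can conflict, whereas here the whole packing must be independent.

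### 2.2 Fair representation by independent sets

The closest results belong to this line. Let $\Delta$ be the maximum degree of $G$. Haxell [10] proved that an independent set meets every class if all classes have at least $2\Delta$ items, and Szabó and Tardos [21] showed that $2\Delta-1$ items are not enough. Cutting the classes into pieces gives $\lfloor |J_k|/(2\Delta)\rfloor$ items from each class. Aharoni et al. [2] add one linear objective. Graf and Haxell [9] and Graf et al. [8] give algorithms near the threshold $2\Delta$.

Aharoni et al. [1] ask when every class can receive its proportional share up to one item, and prove this for paths. In graphs of maximum degree $\Delta$, the best conceivable share is $1/(\Delta+1)$. Concentration arguments approach it [17], but random fluctuations grow with the class. I am not aware of an earlier result for general graphs that reaches this share with an error independent of the class sizes.

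### 2.3 Rounding with small additive error

Beck and Fiala [6] round any point of $[0,1]^n$ with error at most one in each row of a matrix whose columns have $\ell_1$ norm at most one. Shmoys and Tardos [20] show how such a rounding can also avoid increasing one linear cost. Both ideas are used in Lemma 4.1.

The proof also borrows repeated halving from Lovász et al. [14], its use for reducing degrees from Alon [3], and a graph partition from Lovász [13]. The value function in Lemma 4.2 is the classical estimate from the deletion method [4]. The new point is to combine these tools so that every row is tracked exactly and the errors have a convergent sum.

## 3 Mathematical formulations

Write $N[j]$ for item $j$ together with its neighbours, $N[S]=\bigcup_{j\in S}N[j]$, and $x(S)=\sum_{j\in S}x_j$. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere, and $\mathbf 1_S$ is the indicator vector of $S$. The KPGFC is

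$$
\begin{aligned}
\max\quad & p^\top x && &\text{(1a)}\\
\text{subject to}\quad & w^\top x\le c && &\text{(1b)}\\
& \underline h_k\le \sum_{j\in J_k}h_jx_j\le \bar h_k && \forall k\in\{1,\dots,\ell\} &\text{(1c)}\\
& x_i+x_j\le 1 && \forall \{i,j\}\in E(G) &\text{(1d)}\\
& x\in\{0,1\}^n. && &\text{(1e)}
\end{aligned}
$$

The first result explains why an additive error is needed. Let $tK_2$ be the graph formed by $t$ disjoint edges.

**Proposition 3.1** *Let $\mathcal G$ be a family of graphs closed under taking induced subgraphs. If $tK_2\notin\mathcal G$ for some $t$, the KPGFC with $G\in\mathcal G$ is solvable in pseudopolynomial time. Otherwise, deciding its feasibility is strongly $\mathcal{NP}$-hard.*

*Proof* A graph with no induced $tK_2$ has $n^{O(t)}$ maximal independent sets [5], which can be listed with polynomial delay [22]. Solve the KPGF on each of them with the pseudopolynomial algorithm of [15].

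For the second case, take a 3-SAT formula. For each literal $\lambda$, occurring $o_\lambda$ times, create a class with lower bound $o_\lambda$. It contains an item $e_\lambda$ of resource $o_\lambda$, and an item $(\lambda,C)$ of resource 1 for each clause $C\ni\lambda$. For each clause $C$, create a class with lower bound 1 and an item $(C,\lambda)$ of resource 1 for each $\lambda\in C$. The conflicts are $\{e_\lambda,e_{\neg\lambda}\}$ and $\{(\lambda,C),(C,\lambda)\}$, so they form a perfect matching. Use unit weights, and make the capacity and upper bounds inactive.

Given a satisfying assignment, pack $e_\lambda$ for each true literal, all $(\lambda,C)$ for each false literal, and one $(C,\lambda)$ with $\lambda$ true for each clause. Conversely, packing $(C,\lambda)$ forces $e_\lambda$. Hence the literals chosen by the clauses are consistent. □

### 3.1 Locally feasible packings

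A vector $x\ge0$ is *locally feasible* if
$$x(N[j])\le1\qquad\text{whenever }x_j>0.\tag{2}$$
For example, the constant vector $1/(\Delta+1)$ is locally feasible. Let $\alpha\ge1$ be the maximum size of an independent set contained in some $N[j]$. All input data are rational.

**Theorem 3.2** *Let $x$ be locally feasible, let $w\ge0$, and let $A$ be a matrix with $n$ columns, each of $\ell_1$ norm at most one. For each statement below, a deterministic polynomial-time algorithm finds an independent set $I$ that satisfies it and has $w(I)\le w^\top x$. All hidden constants are absolute.*

1. *For a given $\varepsilon\in(0,1/2]$, $\ \|A\mathbf 1_I-(1-\varepsilon)Ax\|_\infty=O(\log(1/\varepsilon))$.*
2. *$\|A\mathbf 1_I-Ax\|_\infty=O(\alpha)$.*
3. *$\|A\mathbf 1_I-Ax\|_\infty=O(\log(2+n))$, and every row $i$ with nonnegative entries satisfies $(A\mathbf 1_I)_i\ge (Ax)_i-O\big(\log(2+(Ax)_i)\big)$.*

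If $G$ has no edges, part 2 is the Beck–Fiala theorem up to the constant.

The right-hand side of (2) is best possible. Give mass $\Theta>1$ to each of many disjoint cliques, and let $A$ be a row of ones. No independent set collects more than a $1/\Theta$ fraction of $Ax$. So parts 2 and 3 fail, and so does part 1 when $\varepsilon<1-1/\Theta$.

## 4 The rounding algorithm

The basic operation packs a fraction $\delta=1/32$ of $x$. At the same time, it controls how much of a second vector $\rho$ is lost through conflicts with the packed items. Throughout Sects. 4.1 and 4.2, fix $\rho\ge0$ and $\Lambda$ such that $\rho(N[j])\le\Lambda$ for every item $j$.

The operation works with *tokens*. Each token $\sigma$ is a copy of an item $o(\sigma)$ and has a value $z_\sigma$. Two distinct tokens are adjacent if their items are equal or adjacent. Put $\bar z_j=\sum_{o(\sigma)=j}z_\sigma$.

A *state* is a pair $(z,r)$ of nonnegative vectors, indexed by tokens and by items respectively, such that
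$$r_j\in\big\{0,\ \rho_j\big(1-\bar z(N[j])\big)\big\}\qquad\text{for every item }j.\tag{3}$$
Thus $r_j$ is the part of $\rho_j$ not yet blocked by the tokens. A change from $(z,r)$ to $(z',r')$ has *error at most $e$* if
$$\|A(\bar z'-\bar z)\|_\infty\le e,\qquad \|A(r'-r)\|_\infty\le e,\qquad w^\top(\bar z'+r')\le w^\top(\bar z+r).$$
The errors of successive changes add up.

### 4.1 Rounding one group of variables

The first lemma is a Beck–Fiala argument in which a quantity that reaches zero stays there.

**Lemma 4.1** *Let $(z,r)$ be a state, $B$ a finite set and $s^0\in[0,1]^B$. For each token with $z_\sigma>0$, let $f_\sigma$ be an affine function on $[0,1]^B$ with $f_\sigma(s^0)=z_\sigma$. Suppose that*
$$\sum_{\sigma:\,z_\sigma>0}\left|\frac{\partial f_\sigma}{\partial s_u}\right|\le\gamma\qquad\text{for every }u\in B.$$
*In polynomial time, one can find $s\in\{0,1\}^B$ and a state $(z',r')$, with error at most $(1+\Lambda)\gamma$, such that $z'_\sigma\in\{0,f_\sigma(s)\}$ if $z_\sigma>0$, and $z'_\sigma=0$ otherwise.*

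*Proof* Initially, call a token *live* if $z_\sigma>0$, and an item *live* if $r_j>0$. For the current live sets, define
$$z_\sigma(s)=f_\sigma(s),\qquad r_j(s)=\rho_j\big(1-\bar z(s)(N[j])\big)$$
on live coordinates, and let all other coordinates be zero. These functions are affine in $s$. The coordinates of $A\bar z(s)$ and of $Ar(s)$ will be called *rows*.

Let $\varphi_{\sigma u}=|\partial f_\sigma/\partial s_u|$ for the initially live tokens, and $\varphi_{\sigma u}=0$ for the others. Let
$$\psi_{ju}=\rho_j\sum_{o(\sigma)\in N[j]}\varphi_{\sigma u}.$$
Then $\sum_\sigma\varphi_{\sigma u}\le\gamma$ and $\sum_j\psi_{ju}=\sum_\sigma\varphi_{\sigma u}\,\rho(N[o(\sigma)])\le\Lambda\gamma$.

Define the *influence* of $u$ on row $i$ of $A\bar z$ as $\sum_\sigma|A_{i,o(\sigma)}|\varphi_{\sigma u}$, and on row $i$ of $Ar$ as $\sum_j|A_{ij}|\psi_{ju}$. The influences of $u$ on all rows sum to at most $(1+\Lambda)\gamma$.

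Let $F$ be the set of variables not yet fixed, initially $B$. A row is *protected* if the total influence of $F$ on it exceeds $(1+\Lambda)\gamma$. While $F\neq\emptyset$, there are fewer than $|F|$ protected rows.

While $F\ne\emptyset$, compute an optimal vertex of the following linear program in the variables of $F$. Minimise $w^\top(\bar z(s)+r(s))$, subject to $0\le s\le1$, nonnegativity of the live coordinates, and equality of each protected row to its initial value.

There are fewer equations than variables, so some inequality is tight at the vertex. If a variable equals 0 or 1, fix it. Otherwise a live coordinate equals zero, and we declare it no longer live. Neither action changes the current $z$ and $r$. The current point therefore stays feasible, and the objective never increases.

Each iteration removes a variable or a live coordinate. The data of each program consist of the input and the fixed binary values, so the running time is polynomial. The final pair is a state of the required form.

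It remains to bound the change in a row. Let $s^*$ and $F^*$ be the iterate and the unfixed set when the row is first unprotected. At that moment the row has its initial value. Every later iterate differs from $s^*$ only on $F^*$, and by at most one in each coordinate.

A token that is live at $s^*$ has, at any later time, the value of $f_\sigma$ at some iterate from $s^*$ onwards. This remains true after it reaches zero and stops being live. Its value therefore stays within $\sum_{u\in F^*}\varphi_{\sigma u}$ of its value at $s^*$.

Similarly, an item that is live at $s^*$ always has the value taken by $\rho_j(1-\bar z(N[j]))$ at some time from $s^*$ onwards. Its value stays within $\sum_{u\in F^*}\psi_{ju}$ of its value at $s^*$. Coordinates that are not live at $s^*$ do not change. Hence the row changes by at most the total influence of $F^*$, which is at most $(1+\Lambda)\gamma$. □

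### 4.2 Halving the degree

Let $d(\sigma)$ be the number of neighbours of $\sigma$ that have positive value. A state has *type* $(K,\kappa)$, with $K,\kappa>0$, if
$$z_\sigma\le\kappa\,(K-d(\sigma))\qquad\text{whenever }z_\sigma>0.\tag{4}$$
In particular, every positive token has $d(\sigma)<K$.

**Lemma 4.2** *Let $q\ge1$ be an integer, and put $\eta=\lceil K/q\rceil-1$. A state of type $(K,\kappa)$ can be changed into one of type $(K/2+\eta,\,4\kappa)$, with error at most $6q\kappa K(1+\Lambda)$, in time polynomial in the input length and $q$.*

*Proof* Discard the tokens of value zero. Divide the others into $q$ parts so that each $\sigma$ has at most $d(\sigma)/q$ neighbours in its own part. To obtain this partition, repeatedly move a violating token to a part where it has the fewest neighbours. Each move reduces the number of edges inside the parts [13]. Since $d(\sigma)<K$, each token ends with at most $\eta$ neighbours in its own part.

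Let $N'(\sigma)$ be the set of neighbours of $\sigma$ in the other parts. By (4),
$$\kappa_\sigma:=\frac{z_\sigma}{K-|N'(\sigma)|}\le\kappa .$$
Give each token a multiplier $m_\sigma$, initially 1, and define
$$f_\sigma(m)=\kappa_\sigma\,m_\sigma\Big(K-\sum_{\tau\in N'(\sigma)}m_\tau\Big).\tag{5}$$
Initially $z_\sigma=f_\sigma(m)$. Process the parts one at a time, maintaining $z_\sigma\in\{0,f_\sigma(m)\}$.

For the current part $B$, substitute $m_u=2s_u$ for $u\in B$, and start from $s^0_u=1/2$. No product in (5) involves two multipliers from the same part, so every $f_\sigma$ is affine in $s$.

Fix $u\in B$. If $z_u>0$, the bracket in (5) for $u$ lies in $(0,K]$, so $|\partial f_u/\partial s_u|\le2\kappa K$. The only other functions depending on $s_u$ belong to the fewer than $K$ tokens of $N'(u)$. Each of them has derivative at most $4\kappa$ in absolute value, because all multipliers are at most 2. Lemma 4.1 therefore applies with $\gamma=6\kappa K$.

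After all parts have been processed, every multiplier is 0 or 2, and every positive token has multiplier 2. Suppose a positive token $\sigma$ now has $d'$ positive neighbours. At least $d'-\eta$ of them are in $N'(\sigma)$. Hence
$$z_\sigma\le2\kappa\big(K-2(d'-\eta)\big)=4\kappa\,(K/2+\eta-d').\qquad\square$$

### 4.3 Packing a fixed fraction

Small values of $q$ make the error of Lemma 4.2 small, and large values make $\eta$ small. The choice $q\approx\sqrt K$ keeps both effects summable over all halvings.

**Proposition 4.3** *Let $x$ be locally feasible. Let $\rho\ge0$ vanish outside the support of $x$, and suppose that $\rho(N[j])\le\Lambda$ for every $j$ in that support. In polynomial time, one can find subsets $I$ and $U$ of the support such that $I$ is independent, $U\cap N[I]=\emptyset$, and*
$$
\begin{aligned}
\|A\mathbf 1_I-\delta Ax\|_\infty&\le62(1+\Lambda),\\
\|A\rho_U-(1-\delta)A\rho\|_\infty&\le62(1+\Lambda),\\
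w(I)+w^\top\rho_U&\le\delta\,w^\top x+(1-\delta)\,w^\top\rho .
\end{aligned}
$$

*Proof* Delete the items outside the support of $x$, and assume that some item remains. Attach to each item $j$ a dummy item, adjacent only to $j$, with mass $1-x(N[j])$. Dummies have zero weight, a zero column in $A$, and $\rho=0$.

Now $x(N[j])=1$ for every original item, and $x(N[j])\le1$ for every dummy. The bound $\rho(N[j])\le\Lambda$ holds for all items. Let $n'$ be their number.

For each item with $x_j>0$, create $\lceil n'x_j\rceil$ tokens sharing the value $\delta x_j$ equally. Put $r=(1-\delta)\rho$, so that (3) holds. Each token has value at most $1/(32n')$ and at most $2n'$ neighbours. The state therefore has type
$$K=4n',\qquad \kappa=\frac1{64n'^2},$$
and $\kappa K^2=1/4$.

Apply Lemma 4.2 repeatedly while $K>1$. Use $q=\lceil\sqrt K\rceil$ if $K>1024$, and $q=\lceil K\rceil$ otherwise.

In a step of the first kind, $\eta\le\sqrt K$, so $K$ shrinks to at most $17K/32$. Summing over these steps gives
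$$\sum\frac1{\sqrt K}\le\frac{1/32}{1-\sqrt{17/32}}<\frac18 .$$
Each such step multiplies $\kappa K^2$ by $(1+2\eta/K)^2\le e^{4/\sqrt K}$.

There are at most ten steps of the second kind. They have $\eta=0$, so they halve $K$ and preserve $\kappa K^2$. Consequently,
$$\kappa K^2\le e^{1/2}/4<1/2$$
throughout.

The error of a step is thus at most $(3q/K)(1+\Lambda)$. The factor $3q/K$ is at most $6/\sqrt K$ for a step of the first kind, and at most 6 for a step of the second kind. The total error so far is at most $61(1+\Lambda)$.

At termination, $1/2<K\le1$. By (4), the positive tokens are pairwise nonadjacent and have values at most $\kappa K<1$. Apply Lemma 4.1 once more, with one variable per positive token, $f_\sigma(s)=s_\sigma$ and $\gamma=1$. All token values become 0 or 1, and $\bar z$ is the indicator vector of an independent set $I$.

By (3) and nonnegativity, each $r_j$ is now 0 or $\rho_j$, and $r_j=0$ on $N[I]$. Put $U=\{j:r_j>0\}$, and remove the dummies from $I$. The three inequalities follow by comparison with the initial state.

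There are $O(n^2)$ tokens and $O(\log n)$ halvings. Each halving multiplies a token value by a rational number with $O(\log n)$ bits. The running time is therefore polynomial. □

### 4.4 Proof of Theorem 3.2

The two natural choices of $\rho$ give the different parts of the theorem.

*Parts 1 and 3: $\rho$ is the unused fractional packing.* Put $x^0=x$. In round $t$, apply Proposition 4.3 to $x^{t-1}$ with $\rho=x^{t-1}$ and $\Lambda=1$. Let $P_t$ and $U_t$ be the resulting sets, and let $x^t$ be the restriction of $x^{t-1}$ to $U_t$. This vector is locally feasible.

The sets $P_t$ are disjoint, and $I_T=P_1\cup\dots\cup P_T$ is independent. The weight inequalities telescope to give $w(I_T)\le w^\top x$. Moreover,
$$A\mathbf 1_{P_t}=\delta Ax^{t-1}+e_t,\qquad Ax^t=(1-\delta)Ax^{t-1}+e'_t,$$
with $\|e_t\|_\infty,\|e'_t\|_\infty\le124$. Solving this recurrence gives
$$A\mathbf 1_{I_T}-\big(1-(1-\delta)^T\big)Ax=\sum_{t=1}^T e_t+\sum_{t=1}^T\big(1-(1-\delta)^{T-t}\big)e'_t .$$
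Therefore
$$\big\|A\mathbf 1_{I_T}-\big(1-(1-\delta)^T\big)Ax\big\|_\infty\le248\,T.\tag{6}$$

For part 1, take $T=\lceil32\ln(1/\varepsilon)\rceil$, so that $(1-\delta)^T\le\varepsilon$. Run the procedure on $x$ multiplied by $(1-\varepsilon)/(1-(1-\delta)^T)$, a factor which is at most one.

For part 3, take $T=\lceil32\ln(2+n)\rceil$. Since $\|Ax\|_\infty\le n$, inequality (6) gives the two-sided bound. For a nonnegative row $i$, apply (6) after $t=\lceil32\ln(2+(Ax)_i)\rceil\le T$ rounds. This gives $(A\mathbf 1_{I_t})_i\ge(Ax)_i-1-248t$, and later rounds can only increase the left-hand side.

*Part 2: $\rho$ is the current integral packing.* Start with $I_0=\emptyset$. In round $t$, apply Proposition 4.3 to the original $x$ with $\rho=\mathbf 1_{I_{t-1}}$. Take $\Lambda=\max_j|I_{t-1}\cap N[j]|$, which is at most $\alpha$. If the resulting sets are $P_t$ and $U_t$, put
$$I_t=P_t\cup(U_t\cap I_{t-1}).$$
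This is a disjoint union and an independent set contained in the support of $x$.

We have $w(I_t)\le\delta w^\top x+(1-\delta)w(I_{t-1})$, so $w(I_t)\le w^\top x$ by induction. Also,
$$\|A\mathbf 1_{I_t}-Ax\|_\infty\le(1-\delta)\,\|A\mathbf 1_{I_{t-1}}-Ax\|_\infty+124(1+\alpha).$$
After $\lceil32\ln(2+n)\rceil$ rounds, the left-hand side is at most $4000(1+\alpha)$. □

## 5 Fairness by number of items

When $h_j=1$ and there is no capacity, the full fractional share is attainable with a very small loss. The proof adapts Haxell's alternating-tree argument [10]. The change is that each new candidate must avoid the neighbours of *all* packed items in the classes already reached. It does not give a polynomial-time algorithm.

**Theorem 5.1** *If $x$ is locally feasible, some independent set contains at least $\lfloor x(J_k)\rfloor-1$ items of every class $J_k$. In particular, if $G$ has maximum degree $\Delta$, some independent set contains at least $\lfloor |J_k|/(\Delta+1)\rfloor-1$ items of every class.*

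*Proof* Delete the items outside the support of $x$, and put $b_k=\max\{0,\lfloor x(J_k)\rfloor-1\}$. Take a largest independent set having at most $b_k$ items in each class. Suppose that it has fewer than $b_{k_0}$ items in class $k_0$. Below, $I$ ranges over all independent sets with the same number of items in each class as this one.

For a sequence of items $j_1,\dots,j_t$, where $t\ge0$, define $d_i=|I\cap N[j_i]|$. Put $L_0=J_{k_0}$, and obtain $L_i$ from $L_{i-1}$ by adding every class that meets $I\cap N[j_i]$. Call the sequence a *chain* for $I$ if $d_i\ge1$ for $i<t$, and
$$j_i\in L_{i-1}\setminus N\big[(I\cap L_{i-1})\cup\{j_1,\dots,j_{i-1}\}\big]\qquad\text{for }i=1,\dots,t.$$
The set $I\cap N[j_i]$ lies outside $L_{i-1}$. Hence every step with $d_i\ge1$ adds a new class, and $t\le\ell$. Choose $I$ and a chain so that $(d_1,\dots,d_t,\infty)$ is lexicographically smallest.

Suppose that $t=0$ or $d_t\ge1$. Then $L_t$ consists of at least $t+1$ classes. Each has $b_k\ge1$, and hence $x(J_k)\ge b_k+1$. By (2), the set $N[(I\cap L_t)\cup\{j_1,\dots,j_t\}]$ has mass at most
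$$|I\cap L_t|+t<\sum_{J_k\subseteq L_t}(b_k+1)\le x(L_t).$$
The chain can therefore be extended, contradicting its minimality.

Thus $t\ge1$ and $d_t=0$. This means that $j_t\notin I$ and that $I\cup\{j_t\}$ is independent. By the maximality of $|I|$, item $j_t$ is not in $J_{k_0}$. Its class first appears in some $L_i$ with $1\le i<t$, and contains an item $u\in I\cap N[j_i]$.

Let $I'=(I\setminus\{u\})\cup\{j_t\}$. This independent set has the same class counts as $I$ and agrees with $I$ on $L_{i-1}$. Item $u$ is in none of $N[j_1],\dots,N[j_{i-1}]$, since otherwise its class would have appeared earlier. Item $j_t$ is in none of $N[j_1],\dots,N[j_i]$.

Hence $j_1,\dots,j_i$ is a chain for $I'$ with values $d_1,\dots,d_{i-1},d_i-1$, a contradiction. The second statement follows by taking $x_j=1/(\Delta+1)$. □

Disjoint copies of $K_{\Delta+1}$ show that the denominator cannot be reduced. For $\Delta\ge2$, the term $-1$ cannot be removed: the graphs of [21] have classes of size $2\Delta-1\ge\Delta+1$, and no independent set meets them all. Haxell's bound remains slightly better for a single representative. For large classes, Theorem 5.1 improves it by a factor approaching $2\Delta/(\Delta+1)$.

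## 6 Application to participatory budgeting

For $\Theta\ge1$, let $\mathrm{LP}(\Theta)$ be the linear program consisting of (1a)–(1c), the bounds $0\le x\le1$, and the constraints $x(N[j])\le\Theta$ for all items. Let $p^{\max}$ be the largest profit, and $h_k^{\max}$ the largest resource consumption in class $k$.

**Proposition 6.1** *Suppose that $\mathrm{LP}(\Theta)$ is feasible and has optimal value $Z$. In deterministic polynomial time, one can find a conflict-free packing $I$ with $w(I)\le c$, with $p(I)\ge\theta Z-Ep^{\max}$, and with*
$$\theta\,\underline h_k-Eh_k^{\max}\le h(I\cap J_k)\le\theta\,\bar h_k+Eh_k^{\max}\qquad\text{for every }k.$$
*One may take $\theta=1/\Theta$ and $E=O(\min\{\alpha,\log(2+n)\})$. Alternatively, for any $\varepsilon\in(0,1/2]$, one may take $\theta=(1-\varepsilon)/\Theta$ and $E=O(\log(1/\varepsilon))$.*

*Proof* If $x^*$ is optimal, then $x^*/\Theta$ is locally feasible. Give $A$ one row with entries $p_j/(2p^{\max})$. For each class $k$, add a row with entries $h_j/(2h_k^{\max})$ on $J_k$ and zero elsewhere. Rows whose entries would all be zero are omitted. Each column has norm at most one, so Theorem 3.2 applies. For the first choice of parameters, run parts 2 and 3 and keep the result with the smaller error. □

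Two choices of $\Theta$ are of particular interest.

* **The case $\Theta=1$.** If the districts' entitlements can be met by a locally feasible fractional plan, they can be met by a conflict-free plan within the budget, up to $E$ projects per district. There is no multiplicative loss.
* **The case $\Theta\ge\alpha$.** Here $\mathrm{LP}(\Theta)$ is a relaxation of the KPGFC. The algorithm either proves infeasibility or, up to the additive terms, obtains a $1/\Theta$ fraction of the optimum and of every lower bound at once. If each project needs at most $s$ exclusive sites, then $\alpha\le s$. If projects conflict when they lie within a fixed distance in the plane, then $\alpha\le5$.

Some multiplicative loss is unavoidable in the second case. Packing sets of size $s$ is $\mathcal{NP}$-hard to approximate within a factor $\Omega(s/\log s)$ [11], and taking many disjoint copies of an instance makes the additive terms negligible.

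The classes need not be disjoint. If every project belongs to at most $t$ groups, such as a district, a theme and an age group, divide the entries by $t+1$ instead of 2. Proposition 6.1 then holds with $E$ multiplied by $O(t)$.

## 7 Conclusions

Conflicts make the KPGF strongly $\mathcal{NP}$-hard even when they form a matching. Nevertheless, every locally feasible fractional packing can be rounded without conflicts and without extra weight. For any fixed fraction below one of that packing, the error is a constant number of items, whatever the graph and the number of classes. The local condition is best possible.

Three questions remain. First, at the full fractional share, Theorem 3.2 has error $O(\min\{\alpha,\log n\})$, and I do not know whether an absolute constant suffices. Theorem 5.1 shows that it does for lower bounds on the number of items in disjoint classes. Second, the packing of Theorem 5.1 may or may not be computable in polynomial time. Third, the constants in Sect. 4 are large, so the algorithm would need substantial tuning to give useful guarantees on municipal instances.

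## References

1. Aharoni, R., Alon, N., Berger, E., Chudnovsky, M., Kotlar, D., Loebl, M., Ziv, R.: Fair representation by independent sets. In: A Journey Through Discrete Mathematics, pp. 31–58. Springer (2017)
2. Aharoni, R., Berger, E., Ziv, R.: Independent systems of representatives in weighted graphs. Combinatorica **27**, 253–267 (2007)
3. Alon, N.: The strong chromatic number of a graph. Random Struct. Algorithms **3**, 1–7 (1992)
4. Alon, N., Spencer, J.: The Probabilistic Method, 4th edn. Wiley (2016)
5. Balas, E., Yu, C.S.: On graphs with polynomially solvable maximum-weight clique problem. Networks **19**, 247–253 (1989)
6. Beck, J., Fiala, T.: "Integer-making" theorems. Discrete Appl. Math. **3**, 1–8 (1981)
7. Chiarelli, N., Krnc, M., Milanič, M., Pferschy, U., Pivač, N., Schauer, J.: Fair allocation of indivisible items with conflict graphs. Algorithmica **85**, 1459–1489 (2023)
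8. Graf, A., Harris, D.G., Haxell, P.: Algorithms for weighted independent transversals and strong colouring. ACM Trans. Algorithms **18**(1) (2022)
9. Graf, A., Haxell, P.: Finding independent transversals efficiently. Comb. Probab. Comput. **29**, 780–806 (2020)
10. Haxell, P.: A note on vertex list colouring. Comb. Probab. Comput. **10**, 345–347 (2001)
11. Hazan, E., Safra, S., Schwartz, O.: On the complexity of approximating $k$-set packing. Comput. Complex. **15**, 20–39 (2006)
12. Hummel, H., Hetland, M.L.: Fair allocation of conflicting items. Auton. Agents Multi-Agent Syst. **36**, 8 (2022)
13. Lovász, L.: On decomposition of graphs. Studia Sci. Math. Hung. **1**, 237–238 (1966)
14. Lovász, L., Spencer, J., Vesztergombi, K.: Discrepancy of set-systems and matrices. Eur. J. Comb. **7**, 151–160 (1986)
15. Malaguti, E., Paronuzzi, P., Santini, A.: Algorithms and complexity results for the 0–1 knapsack problem with group fairness. Optim. Lett. (2025). https://doi.org/10.1007/s11590-025-02252-y
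16. Patel, D., Khan, A., Louis, A.: Group fairness for knapsack problems. In: Proc. AAMAS, pp. 1001–1009 (2021)
17. Pemmaraju, S., Srinivasan, A.: The randomized coloring procedure with symmetry-breaking. In: Proc. ICALP, pp. 306–319 (2008)
18. Pferschy, U., Schauer, J.: The knapsack problem with conflict graphs. J. Graph Algorithms Appl. **13**, 233–249 (2009)
19. Serramia, M., Lopez-Sanchez, M., Rodríguez-Aguilar, J., et al.: Optimising participatory budget allocation: the Decidim use case. In: Artificial Intelligence Research and Development, pp. 193–202. IOS Press (2019)
20. Shmoys, D.B., Tardos, É.: An approximation algorithm for the generalized assignment problem. Math. Program. **62**, 461–474 (1993)
21. Szabó, T., Tardos, G.: Extremal problems for transversals in graphs with bounded degree. Combinatorica **26**, 333–351 (2006)
22. Tsukiyama, S., Ide, M., Ariyoshi, H., Shirakawa, I.: A new algorithm for generating all the maximal independent sets. SIAM J. Comput. **6**, 505–517 (1977)
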